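\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hT}{\widehat{\Theta}}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of asymptotic normality for the additive\\
growth curve model with orthogonal design matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Hu, Yan and You that
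two-stage generalized least-squares estimators in the additive growth curve
model are asymptotically normal. The proof rests on the fact that, when design
rows are appended one at a time, convergence of the covariance of a weighted
sum of errors already forces its convergence in law. This is derived from a
single product inequality, without logarithmic expansions, truncation or the
Lindeberg--Feller theorem. Only second moments are required, and the design may
be unbounded. The joint limit with the covariance estimator is obtained in the
same way under the original moment conditions. Two inverses missing from the
printed limiting covariance are restored.

\medskip\noindent
\emph{Keywords:} asymptotic independence; asymptotic normality; characteristic
function; growth curve model; two-stage generalized least squares
\end{abstract}

\section{Introduction}\label{sec1}

The growth curve model of Potthoff and Roy \cite{PR} describes repeated
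measurements whose mean is a polynomial in time, of the same degree in every
treatment group. To let the degree vary between groups, Hu, Yan and You
\cite{HYY} introduced the additive model
\begin{equation}\label{model}
Y=\sum_{i=1}^k X_i\Theta_iZ_i'+\Er,\qquad X_i'X_l=0\quad\text{for } i\ne l.
\end{equation}
Here $Y$ is the $n\times p$ data matrix. The $n\times m_i$ design matrices $X_i$
and the $p\times q_i$ profile matrices $Z_i$ are known and have full column
rank, and the $\Theta_i$ are unknown. The rows $\Er_1',\Er_2',\dots$ of $\Er$ are
independent and identically distributed (i.i.d.) with mean zero and positive
definite covariance $\Sigma$. In \cite{HYY} the error law is also taken to be of
continuous type, which we shall not need. The dimensions $k,p,m_i,q_i$, the
matrices $Z_i$ and the error law do not depend on $n$.

The main result of \cite{HYY}, Theorem 4.3 there, is the asymptotic normality of
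the two-stage generalized least-squares estimator $\hT_i$. If design rows are
appended one at a time and $n^{-1}X_i'X_i\to R_i>0$ for each $i$, then
\begin{equation}\label{main}
\sqrt n\,(\hT_i-\Theta_i)\Rightarrow
\N_{m_i\times q_i}\bigl(0,\;R_i^{-1}\otimes(Z_i'\Sigma^{-1}Z_i)^{-1}\bigr).
\end{equation}
The covariance is printed in \cite{HYY} as $R_i\otimes(Z_i'\Sigma Z_i)^{-1}$.
This is a misprint; see Example \ref{ex1}. The form \eqref{main} agrees with the
earlier theorem of Hu and Yan \cite[Theorem 4.2]{HY} for $k=1$.

The substance of \eqref{main} is a central limit theorem for the weighted sum
$X_i'\Er$, and we know of two routes to it in the regression literature. The
route of \cite{HY,HYY} first bounds the individual weights. It then expands the
logarithm of a characteristic function and estimates two nested remainders. The
other route treats the summands as a triangular array. One shows or assumes that
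the largest weight is negligible, checks Lindeberg's condition on truncated
second moments, and invokes the Lindeberg--Feller theorem. Freedman \cite{Fr}
gives a concise account. That route is shorter on the page because the normal
approximation is left to the quoted theorem.

This paper proves \eqref{main} without quoting any central limit theorem or any
lemma of \cite{HY,HYY}. The point is that the textbook proof of the
\emph{unweighted} i.i.d.\ theorem needs only two small additions. Subtracting
consecutive variances shows that the $j$th weight $v_j$ is $o(\sqrt j)$. The
inequality $\|v_j\|/\sqrt n\le\|v_j\|/\sqrt j$ then puts all but a fixed number of
factors in the range of one Taylor estimate. In addition, we write the estimator
with ordinary inverses only. This removes the convergence lemma for
Moore--Penrose inverses \cite[Lemma 3.2]{HY} on which \cite{HYY} relies.

The ingredients are classical, and what we offer is the shorter argument. Central
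limit theorems for fixed regression weights are found in Eicker \cite{Ei},
H\'ajek and \v{S}id\'ak \cite{HS}, Jennrich \cite{Je} and Theil \cite{Th}. In
particular, the statement of Lemma \ref{clt} is a vector form of Jennrich's
result for weights with convergent mean squares. Comparing two products factor
by factor is a standard device; see Durrett \cite[Section 3.4]{Du}. The passage
from $X_i'\Er$ to $\hT_i$ through consistency of the first stage and Slutsky's
theorem follows \cite{HY,HYY}.

Section \ref{sec2} defines the estimators and records two identities.
Consistency of the first stage is shown in Section \ref{sec3}, and asymptotic
normality in Section \ref{sec4}. Section \ref{sec5} has four examples about the
exact form of the statements, and Section \ref{sec6} compares the proofs. The
Appendix proves the one lemma that is used.

We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, $P_A$ for the
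orthogonal projection onto the column space of $A$, and $\Rightarrow$ for
convergence in distribution. The operator $\vect$ stacks rows, so that
$\vect(ABC)=(A\otimes C')\vect(B)$. The covariance of a random matrix is that of
its $\vect$. Four standard facts are taken as known; see \cite{Du,vdV}.
\begin{enumerate}
\item[(F1)] A random vector with mean $0$ and covariance $I$ has characteristic
function $1-\frac12\|u\|^2+o(\|u\|^2)$ as $u\to0$.
\item[(F2)] (L\'evy) If the characteristic functions of $S_n$ converge pointwise
to that of $S$, then $S_n\Rightarrow S$.
\item[(F3)] (Law of large numbers) Averages of i.i.d.\ integrable random vectors
converge in probability to their mean.
\item[(F4)] (Slutsky) Suppose that $S_n\Rightarrow S$, that $T_n$ converges in
probability to a constant $c$, and that $f$ is measurable and continuous at every
point $(s,c)$. Then $f(S_n,T_n)\Rightarrow f(S,c)$.
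\end{enumerate}

\section{Two-stage generalized least-squares estimators}\label{sec2}

Put $X=(X_1,\dots,X_k)$ and $m=m_1+\dots+m_k$, and let $n>m$. By orthogonality,
$X$ has rank $m$ and $P_X=\sum_iP_{X_i}$. For a positive definite matrix $S$ of
order $p$, let
\[
G_i(S)=S^{-1}Z_i(Z_i'S^{-1}Z_i)^{-1}.
\]
The estimators of the two stages are
\begin{equation}\label{est}
\hS=\frac{1}{n-m}\,Y'(I-P_X)Y,\qquad
\hT_i=(X_i'X_i)^{-1}X_i'Y\,G_i(\hS).
\end{equation}
These are the estimators of \cite[Section 2]{HYY}, where $G_i(\hS)$ appears as
$H_i(Y)Z_i(Z_i'Z_i)^{-1}$ with $H_i(Y)=G_i(\hS)Z_i'$. For singular $S$ we set
$G_i(S)=G_i(I)$. By Theorem \ref{cons} below, this convention matters only on an
event whose probability tends to zero.

Since matrix inversion is continuous, $G_i$ is continuous at $\Sigma$.
Multiplying out gives
\begin{equation}\label{G}
Z_i'G_i(S)=I,\qquad
G_i(\Sigma)'\,\Sigma\,G_i(\Sigma)=(Z_i'\Sigma^{-1}Z_i)^{-1}.
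\end{equation}
Write $R_{in}=n^{-1}X_i'X_i$ and $U_{in}=n^{-1/2}X_i'\Er$. By \eqref{model},
$X_i'Y=X_i'X_i\Theta_iZ_i'+X_i'\Er$ and $(I-P_X)Y=(I-P_X)\Er$. Substitution in
\eqref{est} yields
\begin{align}
\sqrt n\,(\hT_i-\Theta_i)&=R_{in}^{-1}\,U_{in}\,G_i(\hS),\label{id1}\\
(n-m)(\hS-\Sigma)&=\sum_{j=1}^n(\Er_j\Er_j'-\Sigma)-(\Er'P_X\Er-m\Sigma).
\label{id2}
\end{align}

\section{Consistency}\label{sec3}

The first stage needs no limiting condition on the design. The next result is
Theorem 3.1 of \cite{HYY}, and the argument is theirs in condensed form.

\begin{theorem}\label{cons}
In the model \eqref{model}, $\Er'P_X\Er=O_P(1)$, and $\hS\to\Sigma$ in
probability.
\end{theorem}

\begin{proof}
The matrix $\Er'P_X\Er$ is nonnegative definite with mean
$\tr(P_X)\Sigma=m\Sigma$. Markov's inequality for its trace shows that it is
$O_P(1)$. Divide \eqref{id2} by $n-m$ and apply (F3).
\end{proof}

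For the second stage we use the design hypothesis of \cite{HYY}. It consists of
their Assumption 1 and the sampling convention stated at the start of their
Section 2 and the end of their Section 3.

\begin{ass}\label{ass1}
The rows of $X$ are the first $n$ terms of a fixed sequence $x_1',x_2',\dots$.
For each $i$, $R_{in}$ converges to a positive definite matrix $R_i$.
\end{ass}

Consistency of $\hT_i$ under this assumption follows from Theorem \ref{thm} and
needs no separate proof.

\section{Asymptotic normality}\label{sec4}

The following lemma reduces each limit theorem of this section to the computation
of a covariance. Its proof is in the Appendix.

\begin{lemma}\label{clt}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ random vectors with mean zero and finite second
moments. Let $A_1,A_2,\dots$ be a fixed sequence of matrices of a common size, and
put $S_n=n^{-1/2}\sum_{j=1}^nA_j\xi_j$. If $\Cov(S_n)\to\Omega$, then
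$S_n\Rightarrow\N(0,\Omega)$.
\end{lemma}

We now prove the main theorem, for all $k$ estimators at once.

\begin{theorem}\label{thm}
Under Assumption \ref{ass1}, the matrices $\sqrt n\,(\hT_i-\Theta_i)$,
$i=1,\dots,k$, converge jointly in distribution to independent matrices with laws
\[
\N_{m_i\times q_i}\bigl(0,\;R_i^{-1}\otimes(Z_i'\Sigma^{-1}Z_i)^{-1}\bigr).
\]
\end{theorem}

\begin{proof}
The matrix $U_n=n^{-1/2}X'\Er$ has row blocks $U_{1n},\dots,U_{kn}$, and
\[
\vect(U_n)=\frac1{\sqrt n}\sum_{j=1}^n(x_j\otimes I_p)\Er_j,\qquad
\Cov(U_n)=\frac{X'X}{n}\otimes\Sigma\to\diag(R_1,\dots,R_k)\otimes\Sigma.
\]
By Lemma \ref{clt}, the $U_{in}$ converge jointly to independent matrices
$\Gamma_i\sim\N_{m_i\times p}(0,R_i\otimes\Sigma)$. By \eqref{id1}, Theorem
\ref{cons} and (F4), the matrices $\sqrt n\,(\hT_i-\Theta_i)$ converge jointly to
$R_i^{-1}\Gamma_iG_i(\Sigma)$, $i=1,\dots,k$. These are independent, centered and
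normal. Their covariances are
$R_i^{-1}R_iR_i^{-1}\otimes G_i(\Sigma)'\Sigma G_i(\Sigma)$, which have the stated
form by \eqref{G}.
\end{proof}

\begin{remark}\label{array}
The same proof covers rows $x_{nj}'$ that change with $n$, provided that
$R_{in}\to R_i>0$ and $\max_{j\le n}\|x_{nj}\|=o(\sqrt n)$; see the last paragraph
of the Appendix. This includes bounded designs, such as group indicators listed
group by group. The two results below extend in the same way.
\end{remark}

The lemma also gives the joint limit with $\hS$, which is the subject of Theorem
4.4 of \cite{HYY}. We use the same moment condition as that theorem.

\begin{ass}\label{ass2}
$\E\|\Er_1\|^4<\infty$, and all third moments of $\Er_1$, mixed ones included, are
zero.
\end{ass}

\begin{theorem}\label{joint}
Under Assumptions \ref{ass1} and \ref{ass2},
$\sqrt n\vect(\hS-\Sigma)\Rightarrow\N(0,\Phi)$, where
$\Phi=\Cov(\Er_1\otimes\Er_1)$. This holds jointly with the convergence in Theorem
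\ref{thm}, and the $k+1$ limits are mutually independent.
\end{theorem}

\begin{proof}
Let $w_j=\vect(\Er_j\Er_j'-\Sigma)$ and $W_n=n^{-1/2}\sum_{j\le n}w_j$. By
Assumption \ref{ass2}, $w_j$ has finite covariance $\Phi$ and is uncorrelated with
$\Er_j$. Take $\xi_j=(\Er_j',w_j')'$ and $A_j=\diag(x_j\otimes I_p,\,I_{p^2})$ in
Lemma \ref{clt}. Then $S_n=(\vect(U_n)',W_n')'$ has covariance
\[
\diag(R_{1n}\otimes\Sigma,\dots,R_{kn}\otimes\Sigma,\Phi),
\]
which converges. So $U_{1n},\dots,U_{kn},W_n$ converge jointly to independent
normal limits. By \eqref{id2} and Theorem \ref{cons},
$\sqrt n\vect(\hS-\Sigma)=W_n+o_P(1)$. The result follows from this, \eqref{id1}
and (F4).
\end{proof}

The large-sample test of \cite[Corollary 4.5]{HYY} is a direct consequence of
Theorem \ref{thm}.

\begin{corollary}
Let $C$ ($s\times m_i$) and $V$ ($t\times q_i$) have full row rank. Under
Assumption \ref{ass1} and the hypothesis $C\Theta_iV'=0$,
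\[
(CR_{in}^{-1}C')^{-1/2}\,\sqrt n\,C\hT_iV'\,
\bigl(V(Z_i'\hS^{-1}Z_i)^{-1}V'\bigr)^{-1/2}\Rightarrow\N_{s\times t}(0,I),
\]
where the statistic may be set to zero when $\hS$ is singular.
\end{corollary}

\begin{proof}
Put $K=CR_i^{-1}C'$ and $M=V(Z_i'\Sigma^{-1}Z_i)^{-1}V'$. By Theorem \ref{thm},
$\sqrt n\,C\hT_iV'\Rightarrow\N_{s\times t}(0,K\otimes M)$. The outer factors tend
in probability to $K^{-1/2}$ and $M^{-1/2}$, so (F4) applies.
\end{proof}

\section{Examples}\label{sec5}

The examples below account for the differences between our statements and those
printed in \cite{HYY}. They are not used in the proofs. In all of them $p=2$,
$m_i=1$ and $Z_i=(1,0)'$, so that $G_i(S)=(1,-S_{12}/S_{22})'$ for positive
definite $S$.

\begin{example}[The limiting covariance]\label{ex1}
Let $k=1$, $x_j=c\neq0$ for all $j$, and $\Sigma=\sigma^2I_2$. Theorem \ref{thm}
gives the limiting variance $\sigma^2/c^2$, whereas the printed formula gives
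$c^2/\sigma^2$. The latter is ruled out by scaling alone: by \eqref{id1}, doubling
the errors doubles $\hT_1-\Theta_1$, and doubling $c$ halves it.
\end{example}

\begin{example}[An unbounded design]
Let $k=1$. Put $x_j=\sqrt{2l-1}$ if $j=l^2$ for a positive integer $l$, and $x_j=0$
otherwise. Then $X'X=\lfloor\sqrt n\rfloor^2$, so Assumption \ref{ass1} holds with
$R_1=1$. The largest entry of $\sqrt n\,(X'X)^{-1}X'$ has exact order $n^{-1/4}$.
Hence the bound $O(n^{-1/2})$ of \cite[Lemma 4.1]{HYY} does not hold uniformly over
the entries. Theorem \ref{thm} uses no such bound and covers this design.
\end{example}

\begin{example}[The sampling convention]
Let $k=1$ and $X=(\sqrt n,0,\dots,0)'$, and let the errors be uniform on
$[-1,1]^2$. Then $R_{1n}=1$, but the first row changes with $n$. By \eqref{id1} and
Theorem \ref{cons}, $\sqrt n\,(\hT_1-\Theta_1)=\Er_1'G_1(\hS)$ converges to the
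first coordinate of $\Er_1$, which is not normal. So the convention of \cite{HYY}
on appended rows cannot be dropped without a substitute such as the condition in
Remark \ref{array}.
\end{example}

\begin{example}[Independence holds only in the limit]
Let $k=2$, $n\ge4$ and $\Er_j\sim\N(0,I_2)$. Put
$D_i=(X_i'X_i)^{1/2}(\hT_i-\Theta_i)$ and $b=\hS_{12}/\hS_{22}$. The matrices
$X_1'\Er$, $X_2'\Er$ and $\hS$ are independent. Given $\hS$, the variables $D_1$ and
$D_2$ are therefore independent $\N(0,1+b^2)$. The probability
$\pi=P(|D_1|\le1\mid\hS)$ is strictly decreasing in $b^2$. It is not almost surely
constant, because $(n-2)\hS$ has a Wishart density. Thus
\[
P(|D_1|\le1,\ |D_2|\le1)=\E\pi^2>(\E\pi)^2=P(|D_1|\le1)\,P(|D_2|\le1).
\]
The independence in \cite[Theorem 4.4(c)]{HYY} must therefore be read
asymptotically, as in Theorem \ref{thm}.
\end{example}

\section{Concluding remarks}\label{sec6}

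The main theorem of \cite{HYY} follows from the identities \eqref{id1} and
\eqref{id2}, the inequality \eqref{key} below, and the facts (F1)--(F4). No
hypothesis has been added, the errors need not have a density, and the convergence
is joint.

Compared with \cite{HY,HYY}, the proof dispenses with the lemma on the size of the
weights, the lemma on Moore--Penrose inverses, and the logarithm with its second
remainder. Compared with the triangular-array route, it dispenses with the
estimate of the largest weight, the truncated second moments, and the
Lindeberg--Feller theorem. The usual proof of that theorem itself uses L\'evy's
theorem and the product inequality, together with a truncated form of (F1), so no
work has been moved into a citation. All that remains of the negligibility and
Lindeberg conditions is the one-line identity \eqref{diff}.

For $k=p=q_1=1$ and $x_j=Z_1=1$, Theorem \ref{thm} is the classical central limit
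theorem for a sample mean. Any proof must therefore contain or quote that theorem,
and the Appendix is only a few lines longer than its textbook proof.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{clt}]
The case $\Cov(\xi_1)=0$ is trivial. Otherwise write $\Cov(\xi_1)=LL'$ with $L$ of
full column rank. Then $\xi_j=L\zeta_j$ almost surely, where
$\zeta_j=(L'L)^{-1}L'\xi_j$ has covariance $I$. Absorbing $L$ into $A_j$, we may
assume that $\Cov(\xi_1)=I$.

Fix a vector $t$ and put $v_j=A_j't$. By hypothesis,
$\sigma_n^2=n^{-1}\sum_{j\le n}\|v_j\|^2=t'\Cov(S_n)t$ converges to $t'\Omega t$.
Hence
\begin{equation}\label{diff}
\frac{\|v_j\|^2}{j}=\sigma_j^2-\frac{j-1}{j}\,\sigma_{j-1}^2\to0
\qquad\text{as } j\to\infty.
\end{equation}
Let $\varphi$ be the characteristic function of $\xi_1$, and put
$h(u)=|\varphi(u)-e^{-\|u\|^2/2}|$. By (F1), $h(u)=o(\|u\|^2)$ as $u\to0$. For
complex numbers of modulus at most one, changing one factor at a time shows that
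$|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$. Therefore
\begin{equation}\label{key}
\bigl|\E e^{\mathrm{i}t'S_n}-e^{-\sigma_n^2/2}\bigr|
=\Biggl|\prod_{j=1}^n\varphi\Bigl(\frac{v_j}{\sqrt n}\Bigr)
-\prod_{j=1}^ne^{-\|v_j\|^2/(2n)}\Biggr|
\le\sum_{j=1}^nh\Bigl(\frac{v_j}{\sqrt n}\Bigr).
\end{equation}
Let $\varepsilon>0$. Since $\|v_j\|/\sqrt n\le\|v_j\|/\sqrt j$ for $j\le n$,
\eqref{diff} gives an integer $J$, not depending on $n$, such that
\begin{equation}\label{small}
h(v_j/\sqrt n)\le\varepsilon\|v_j\|^2/n\qquad\text{whenever } J<j\le n.
\end{equation}
These terms contribute at most $\varepsilon\sigma_n^2$ to the last sum in
\eqref{key}, and each of the first $J$ terms tends to zero as $n\to\infty$. Since
$\varepsilon$ is arbitrary, $\E e^{\mathrm{i}t'S_n}\to e^{-t'\Omega t/2}$, and (F2)
gives the result.
\end{proof}

For Remark \ref{array}, suppose instead that the matrices $A_{nj}$ depend on $n$
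and satisfy $\max_{j\le n}\|A_{nj}\|=o(\sqrt n)$, and put $v_j=A_{nj}'t$. Then
\eqref{small} holds with $J=0$ for all large $n$. So \eqref{diff} is not needed,
and the rest of the proof is unchanged.

\end{document}
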